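# The asymptotic measurement cost of a block isometry–orthogonality condition for moderately long blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. proved that ℓ₂/ℓ_q-analysis with a tight frame is robust when the block isometry and orthogonality constants satisfy $\delta_{k_1}+t\theta_{k_1,k_2}<1$. We ask how few rows a matrix satisfying this condition can have. We consider $m$ blocks of size $d$, proportional orders $k_1,k_2$ with $d\ll k_1\ll m$, and tight frames whose blocks have singular values bounded below. In this regime we prove a joint lower bound on the two constants that holds for every measurement matrix.

If also $d\gg\log(m/k_1)$, a scaled Gaussian matrix attains the bound on $\delta_{k_1}$. It attains both bounds when the frame is nearly orthogonal on any $k_1+k_2$ blocks. For such frames, and for repeated orthonormal bases, this determines the least number of rows up to a factor $1+o(1)$. For example, with an orthonormal basis, $\delta_k+\theta_{k,4k}<1$ requires about $24.1\,kd$ rows, although about $4kd$ suffice for noiseless recovery.

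**Keywords:** Block-sparse compressed sensing, Restricted orthogonality constant, Restricted isometry constant, Tight frames, Lower bounds

## 1 Introduction

Compressed sensing seeks to reconstruct a signal $f\in\mathbb R^{\tilde n}$ from data $y=\Phi f+e$, where $\Phi\in\mathbb R^{\tilde m\times\tilde n}$ has few rows. A recovery condition is therefore useful to the extent that a matrix with small $\tilde m$ can satisfy it.

Let $\Psi=[\Psi[1],\dots,\Psi[m]]\in\mathbb R^{\tilde n\times n}$ be a tight frame with $m$ blocks of $d$ columns each, so that $n=md$. Following the ℓ₁-analysis of Candès et al. [2] and its block version by Wang et al. [3], Luo et al. [1] studied the problem
$$\min_f\ \sum_{i=1}^m\|\Psi[i]^Tf\|_2^q\quad\text{subject to}\quad\|y-\Phi f\|_2\le\epsilon,\qquad 0<q\le1.\tag{1}$$
They obtained robust recovery at block sparsity $k$ under
$$\delta_{k_1}+t\,\theta_{k_1,k_2}<1,\tag{2}$$
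where $t$ depends on $q$ and on the ratios of $k,k_1,k_2$. This leaves open how much a careful design of $\Phi$ can reduce the number of rows needed for (2).

Several kinds of converse are known.

- Second-moment estimates [5, Theorem 6.8] and Gelfand widths [6] give orders of magnitude, but not sharp constants.
- The closest result is the structural bound of Sarvotham and Baraniuk [7]. It bounds the isometry ratio of every matrix by the zeros of an averaged characteristic polynomial. It concerns $d=1$, needs the average over all supports, and does not cover orthogonality constants.
- Haikin et al. [8] bound the moments of random subframes up to order four, and Kunisky [9] finds their limiting spectra for incoherent tight frames.
- Other results treat particular matrices, such as Gaussian matrices [10] or the block ensembles of Iverson and Miller [11].

We know of no earlier sharp lower bound, valid for all matrices, on the block orthogonality constant or on the combination (2).

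In this paper we prove such a bound when $d\ll k_1\asymp k_2\ll m$ and the frame blocks are uniformly nondegenerate. To each $\Phi$ we attach one scale $\lambda$, which bounds both constants from below at all proportional orders. No normalization, tightness or incoherence of $\Phi$ is assumed. For $d\gg\log(m/k_1)$ and nearly orthogonal frames, the Gaussian matrix of scale $\lambda$ attains both bounds.

The result is in the spirit of the Alon–Boppana theorem [12]. The proof uses the leave-one-out resolvent method, as in [13], and a block version of the reweighting of Cohen et al. [15]. Its variational form was suggested by Lehner's formula [14]. The matching upper bound rests on strong asymptotic freeness [16, 17].

Section 2 gives the definitions and theorems. Section 3 evaluates them for conditions listed in [1], and Section 4 concludes. The proofs are in the Appendix.

## 2 Optimal block Ψ-RIC and Ψ-ROC

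A vector is block $k$-sparse if at most $k$ of its blocks are nonzero. We write $\Psi_S$ for the submatrix formed by the blocks in $S$, and $\|\cdot\|$ for the operator norm. The first two definitions are those of [1].

**Definition 1** The block Ψ-restricted isometry constant (Ψ-RIC) $\delta_k$ is the least number such that
$$\big|\,\|\Phi\Psi x\|_2^2-\|\Psi x\|_2^2\,\big|\le\delta_k\|\Psi x\|_2^2$$
for all block $k$-sparse $x$.

**Definition 2** The block Ψ-restricted orthogonality constant (Ψ-ROC) $\theta_{k_1,k_2}$ is the least number such that
$$|\langle\Phi\Psi x,\Phi\Psi x'\rangle-\langle\Psi x,\Psi x'\rangle|\le\theta_{k_1,k_2}\|x\|_2\|x'\|_2$$
for all block $k_1$-sparse $x$ and block $k_2$-sparse $x'$. The supports may overlap.

The optimal constants will be expressed through the following functions.

**Definition 3** Let $P_1,P_2,P_3$ be the projections of $\mathbb R^8$ onto its first coordinate, its second coordinate, and its last six coordinates. For $\lambda\ge0$ and $\gamma,\gamma_1,\gamma_2>0$, put
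$$\Delta_\lambda(\gamma)=\max\{\lambda(1+\sqrt\gamma)^2-1,\ 1-\lambda(1-\sqrt\gamma)_+^2\},$$
$$\vartheta_\lambda(\gamma_1,\gamma_2)=\max\big\{\lambda\langle(I+M)\xi,(I+M)\xi'\rangle-\langle\xi,\xi'\rangle\big\}.$$
The last maximum is over unit vectors with $P_2\xi=P_1\xi'=0$ and matrices $M\in\mathbb R^{8\times8}$ with
$$\|MP_j\|^2+\|MP_3\|^2\le\gamma_j,\qquad j=1,2.$$
Finally, put
$$\Theta(\gamma_1,\gamma_2)=\min_{u>0}\sqrt{\frac{(1+u)(\gamma_1+u)(\gamma_2+u)}{u}}.$$

The function $\vartheta$ is nondecreasing in $\gamma_1,\gamma_2$, and rescaling $M$ shows that it is continuous.

All limits below are taken along a sequence of problems. We fix $\rho\in(0,1]$ and assume throughout that
$$\Psi\Psi^T=I,\qquad\Psi[i]^T\Psi[i]\succeq\rho I_d\quad(1\le i\le m).\tag{3}$$
This allows different blocks to be highly coherent, or even equal.

**Theorem 1** *Suppose that (3) holds and*
$$d^2/\tilde m\to0,\qquad\tilde m/n\to0.\tag{4}$$
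*For any sequence of matrices $\Phi$ there are numbers $\lambda=\lambda(\Phi,\Psi)\ge0$, independent of the orders, with the following properties. Whenever $k_jd/\tilde m\to\gamma_j\in(0,\infty)$:*

*(i) if $\delta_{k_1}=O(1)$, then $\delta_{k_1}\ge\Delta_\lambda(\gamma_1)-o(1)$;*

*(ii) if $\theta_{k_1,k_2}=O(1)$, then $\theta_{k_1,k_2}\ge\rho\,\vartheta_\lambda(\gamma_1,\gamma_2)-o(1)$.*

To show that (ii) is sharp, we use frames satisfying
$$\max_{|S|\le k_1+k_2}\|\Psi_S^T\Psi_S-\rho I\|\to0.\tag{5}$$
Orthonormal bases satisfy (5) with $\rho=1$. For an integer $b$ and $k_1+k_2=o(m)$, a standard net argument gives (5) with $\rho=1/b$, with high probability, for $b^{-1/2}[U_1,\dots,U_b]\otimes I_d$ with independent Haar orthogonal $U_j$.

**Theorem 2** *Suppose that (3) and (4) hold, $\log(n/\tilde m)=o(d)$, and $k_jd/\tilde m\to\gamma_j\in(0,\infty)$. Fix $\lambda>0$, and let $\Phi$ have independent $N(0,\lambda/\tilde m)$ entries. With probability tending to one,*
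$$\delta_{k_1}\le\Delta_\lambda(\gamma_1)+o(1),$$
*and, if (5) holds,*
$$\theta_{k_1,k_2}\le\rho\,\vartheta_\lambda(\gamma_1,\gamma_2)+o(1).$$

Together these give the measurement cost of (2).

**Theorem 3** *Fix $t,r>0$. Suppose that (3) and (5) hold and*
$$k_2/k_1\to r,\qquad\log(m/k_1)=o(d),\qquad d=o(k_1),\qquad k_1=o(m).\tag{6}$$
*The least number of rows of a matrix satisfying (2) is $(1+o(1))\,k_1d/\gamma^*$, where*
$$\gamma^*=\sup\Big\{\gamma>0:\ \min_{\lambda\ge0}\big[\Delta_\lambda(\gamma)+t\rho\,\vartheta_\lambda(\gamma,r\gamma)\big]<1\Big\}.\tag{7}$$
*Moreover, let $\gamma_0$ be the unique root in $(0,1)$ of*
$$t\rho\,\Theta(\gamma,r\gamma)=(1-\sqrt\gamma)^2.\tag{8}$$
*Then $\gamma^*\le\gamma_0$, with equality if $\gamma_0\le(r-1)/(r+3)$.*

**Remark 1** For $\gamma<1$ one has $\min_\lambda\Delta_\lambda(\gamma)=2\sqrt\gamma/(1+\gamma)$. In the regime of Theorem 2, this is the optimal block Ψ-RIC for every frame obeying (3), even if $\Phi$ is designed with knowledge of $\Psi$.

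**Remark 2** The cost is also determined for the maximally coherent frames $\Psi=b^{-1/2}[U,\dots,U]$. Here $U$ is orthogonal, $d$ divides $\tilde n$, and the fixed integer $b$ divides $k_1$ and $k_2$. The Hadamard frame used in [1] has this form with $b=2$, after normalization, if the Hadamard matrix is of Sylvester type.

Clearly $\delta^\Psi_{k_1}=\delta^U_{k_1}$. We also have $\theta^\Psi_{k_1,k_2}=\theta^U_{k_1/b,k_2/b}$. Repeating coefficients gives "$\ge$". Conversely, let $\Psi x=Uz$, where the block $k_j$-sparse vector $x$ uses $b\pi_i$ copies of block $i$. Choose a random set of at most $k_j/b$ blocks with inclusion probabilities $\pi_i$. Put $\hat z[i]=z[i]/\pi_i$ on this set and $\hat z[i]=0$ elsewhere. Then $\mathbb E\hat z=z$ and $\mathbb E\|\hat z\|_2^2\le\|x\|_2^2$. Doing this independently in both arguments gives "$\le$".

Since $\lambda$ does not depend on the orders, Theorems 1 and 2 can be applied to $U$. The proof of (7) then goes through with $\vartheta_\lambda(\gamma/b,r\gamma/b)$ in place of $\rho\,\vartheta_\lambda(\gamma,r\gamma)$.

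## 3 Numerical values and comparisons

### 3.1 Settings and values

Let $\Psi$ be an orthonormal basis, let $k_1=k$, and assume (6). We take the values of $t$ printed in the first two rows of Table 1 of [1]. In each case $\gamma_0<0.05<(r-1)/(r+3)$, so (8) gives the exact threshold. The entries below are rounded values of $1/\gamma_0$; no simulation is involved.

**Table 1** Limit of the least $\tilde m/(kd)$ at which some matrix satisfies (2)

| $k_2$ | $q=0.1$ | $q=0.5$ | $q=0.7$ | $q=1$ |
|---|---|---|---|---|
| $3k$ | 34.0 ($t=1.43$) | 27.2 ($t=1.21$) | 24.9 ($t=1.13$) | 21.8 ($t=1.02$) |
| $4k$ | 46.8 ($t=1.63$) | 30.6 ($t=1.2$) | 27.9 ($t=1.12$) | 24.1 ($t=1$) |

### 3.2 Comparisons

By Remark 1, the block form of the Cai–Zhang condition $\delta_{sk}<\sqrt{(s-1)/s}$, $s\ge4/3$ [4], costs asymptotically
$$\frac{s(\sqrt s+1)}{\sqrt s-1}\,kd$$
rows. The minimum over $s$ is $\big(\tfrac{1+\sqrt5}2\big)^5kd\approx11.09\,kd$.

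Recovery itself is cheaper still, by the following standard argument. Suppose that (1) with $\epsilon=0$ fails to recover a signal whose analysis coefficients are block $k$-sparse. Then there is a unit $h\in\ker\Phi$ such that the blocks of $c=\Psi^Th$, sorted by decreasing norm, obey
$$\sum_{i>k}\|c[i]\|_2^q\le\sum_{i\le k}\|c[i]\|_2^q.$$
Multiplying by $\|c[k]\|_2^{1-q}$ gives the same inequality for $q=1$, so $\sum_i\|c[i]\|_2\le2\sqrt k$. For a standard Gaussian vector $g$ and $s=\sqrt d+\sqrt{2\log(m/k)}$, it follows that
$$\langle g,h\rangle\le2s\sqrt k+\Big(\sum_i(\|\Psi[i]^Tg\|_2-s)_+^2\Big)^{1/2}.$$
The right side has mean at most $2s\sqrt k+\sqrt{2k}=(2+o(1))\sqrt{kd}$. By Gordon's escape theorem [18], for any fixed $a>4$, a Gaussian matrix with $akd$ rows has no such null vector with high probability. Each condition in Table 1 thus demands more than five times as many rows as noiseless recovery does.

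## 4 Conclusion and discussion

We have studied how far the choice of the measurement matrix can improve the guarantee of [1]. For frames obeying (3) and orders $d\ll k_1\asymp k_2\ll m$, there are three conclusions.

- Every matrix obeys joint lower bounds on its block Ψ-RIC and Ψ-ROC, governed by one scale.
- If $d\gg\log(m/k_1)$ and (5) holds, a scaled Gaussian matrix attains both bounds.
- In that case (2) costs $(1+o(1))k_1d/\gamma^*$ rows, so any saving by a constant factor must come from a different condition.

Our proof does not cover $d\gtrsim k_1$, and we do not claim sharpness for $d=O(\log(m/k_1))$. The optimal Ψ-ROC of a general coherent frame, beyond (5) and Remark 2, also remains to be found.

## Appendix

For matrices, $\langle X,Y\rangle=\operatorname{tr}X^TY$. The Frobenius norm is $\|\cdot\|_F$, and the Schatten 4-norm is $\|\cdot\|_4$. We begin with two lemmas.

### A.1 Positivity on sparse supports

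Let the blocks of a symmetric matrix $Q$ be partitioned into groups. A *transversal* is a set containing at most one block index from each group. Write $p_i$ for the reciprocal of the size of the group containing $i$.

**Lemma 1** *Let $L\ge1$ and $\kappa=d/k+k/m\le1$. Suppose that the blocks have size at most $Ld$, that there are at most $Lk$ groups, and that each group has between $m/(Lk)$ and $Lm/k$ members. Assume:*

*(a) $Q_{SS}\succeq0$ for every transversal $S$;*

*(b) $\|Q_{\Omega\Omega'}\|\le L$ whenever $|\Omega|,|\Omega'|\le k$.*

*Let $X,W$ be matrices of the same shape such that $\|X\|,\|W\|\le L$, the matrix $XX^T$ is block diagonal, and*
$$(WW^T)_{ii}\preceq p_i(XX^T)_{ii}\quad\text{for all }i.\tag{9}$$
*Then*
$$\langle X+W,Q(X+W)\rangle\ge-C_L\kappa^{c_0}md,$$
*where $c_0>0$ is absolute and $C_L$ depends only on $L$.*

*Proof* Put $p=k/m$ and fix $\eta\in(0,1]$. The letter $C$ denotes varying constants of the form $C_L\eta^{-c}$, with $c$ absolute.

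*Step 1: deterministic facts.* For a transversal $S$, let $R_S$ be $(\eta I+Q_{SS})^{-1}$ extended by zeros, and put $T_S=Q-QR_SQ$. By (a), $0\preceq R_S\preceq\eta^{-1}I$. By (b), $\|(T_S)_{\Omega\Omega'}\|\le C$ for $|\Omega|,|\Omega'|\le k$.

Splitting an arbitrary set $\Omega$ into sets of size at most $k$ gives, for any matrix $Y$,
$$\sum_{j\in\Omega}\|Y(T_S)_{ij}\|_F^2\le C(1+|\Omega|/k)\|Y\|_F^2.\tag{10}$$
Take $Y=I$. Outside the $k$ blocks of row $i$ with the largest Frobenius norms, we have $\|(T_S)_{ij}\|^2\le Cd/k$. Since $\|\cdot\|_4^4\le\|\cdot\|^2\|\cdot\|_F^2$, this yields
$$\sum_j\|(T_S)_{ij}\|_4^4\le Cd+C\,\frac dk\cdot\frac dp\le\frac{C\kappa d}{p}.\tag{11}$$
The same splitting, applied to $T_\emptyset=Q$, shows that
$$\|Q\|\le C/p,\qquad\|Q\|_F^2\le Cmd/p.\tag{12}$$

Let $E_i$ be the inclusion of block $i$. Suppose that $i\notin S$ and that $S+i$ is a transversal. Put $K=(\eta I+(T_S)_{ii})^{-1}$ and $V=(I-R_SQ)E_i$. Block inversion gives
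$$\begin{aligned}R_{S+i}&=R_S+VKV^T,&E_i^TR_{S+i}&=KE_i^T(I-QR_S),\\T_{S+i}&=T_S-T_SE_iKE_i^TT_S,&T_{S+i}E_i&=\eta\,T_SE_iK.\end{aligned}\tag{13}$$
Here $K=(R_{S+i})_{ii}\succ0$, $QV=T_SE_i$, and $\|K\|,\|K^{-1}\|,\|V\|\le C$.

*Step 2: concentration.* Form $S$ by choosing one index from each group, uniformly and independently. A superscript $(i)$ means that the index chosen from the group of $i$ is omitted. Put
$$K_i=(\eta I+T^{(i)}_{ii})^{-1},\qquad\sigma_i=(\mathbb EK_i)^{-1}\succ0.$$
We claim that
$$\mathbb E\|K_i^{-1}-\sigma_i\|_F^2\le C\kappa d.\tag{14}$$

Fix $i$ and write $T=T^{(i)}$. For any other group $\alpha$, let $l=l(\alpha)$ be its chosen index, and let $T^\alpha$ be obtained by omitting $l$ as well. Then $T^\alpha$ is independent of $l$. The Efron–Stein inequality [19, Section 3.1], applied entrywise, and (13) give
$$\mathbb E\|T_{ii}-\mathbb ET_{ii}\|_F^2\le\sum_\alpha\mathbb E\|T_{ii}-T^\alpha_{ii}\|_F^2\le C\sum_\alpha\sum_{j\in\alpha}p_j\,\mathbb E\|T^\alpha_{ij}\|_4^4.$$
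Again by (13), $T^\alpha_{ij}-T_{ij}=\eta^{-1}T_{il}T^\alpha_{lj}$. This matrix has norm at most $C$, so
$$\|T^\alpha_{ij}\|_4^4\le8\|T_{ij}\|_4^4+C\|T_{il}T^\alpha_{lj}\|_F^2.$$
By (11), the first terms contribute at most $C\kappa d$ to the weighted sum. By two uses of (10), the second terms contribute at most
$$C(p+1/k)\sum_\alpha\|T_{i,l(\alpha)}\|_F^2\le C\kappa d.$$
Thus $K_i^{-1}$ has variance at most $C\kappa d$ in the Frobenius norm. Inversion is $C$-Lipschitz in this norm on positive matrices whose norms and inverse norms are at most $C$. Hence $K_i$ also has variance at most $C\kappa d$, and inverting once more proves (14).

*Step 3: the mean resolvent.* Put
$$\bar R=\mathbb ER_S,\qquad D=\operatorname{diag}(\sigma_i/p_i),\qquad\mathcal E=(D+Q)\bar R-I.$$
Let $l$ now be the index chosen from the group of $i$. By (13), both $E_i^TQ(R_S-R^{(i)})$ and $(T_S)_{ii}-T^{(i)}_{ii}$ have Frobenius norm at most $C\|T^{(i)}_{il}\|_F$. Averaging over $l$ and using (10), both have mean square at most $C\kappa d$. With (14), this gives
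$$\|(Q-Q\bar RQ)_{ii}+\eta I-\sigma_i\|_F\le C\sqrt{\kappa d}.\tag{15}$$

The event $i\in S$ is independent of $R^{(i)}$. So (13) implies
$$E_i^T\bar R=p_i\,\mathbb E[K_iE_i^T(I-QR^{(i)})].$$
Since $\sigma_i\mathbb EK_i=I$, we obtain $E_i^T\mathcal E=\mathbb EY$, where
$$Y=E_i^TQ(R_S-R^{(i)})+(K_i^{-1}-\sigma_i)K_iE_i^TQR^{(i)}.$$
The estimates above give $\mathbb E\|Y\|_F^2\le C\kappa d$. Column block $j$ of $Y$ vanishes unless $j\in S$, an event of probability $p_j\le Lp$. Cauchy–Schwarz in each block therefore yields $\|\mathbb EY\|_F^2\le Cp\kappa d$. Summing over $i$,
$$\|\mathcal E\|_F^2\le Cp\kappa\,md.\tag{16}$$

*Step 4: testing.* Since $XX^T$ is block diagonal, (9) and (15) give
$$\begin{aligned}\langle W,DW\rangle&\le\sum_i\operatorname{tr}\big(\sigma_i(XX^T)_{ii}\big)\\&\le\langle X,(Q-Q\bar RQ)X\rangle+\eta\|X\|_F^2+C\sqrt\kappa\,md.\end{aligned}\tag{17}$$
Put $U=(D+Q)W$, so that $\bar RU=W+\mathcal E^TW$. As $\bar R\succeq0$,
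$$\begin{aligned}0&\le\langle QX+U,\bar R(QX+U)\rangle\\&=\langle X,Q\bar RQX\rangle+2\langle QX,W\rangle+\langle W,(D+Q)W\rangle+\langle2QX+U,\mathcal E^TW\rangle.\end{aligned}$$
By (9), $\|W\|_F^2\le Cp\,md$. Hence (12) gives $\|2QX+U\|_F\le C\sqrt{md/p}$. By (16) and $\|W\|\le L$, the last term is then at most $C\sqrt\kappa\,md$. Inserting (17), we get
$$\langle X+W,Q(X+W)\rangle\ge-C_L(\eta+\eta^{-c}\sqrt\kappa)\,md.$$
Take $\eta=\kappa^{1/(2c+2)}$. ∎

### A.2 Reweighting the blocks

The next lemma adapts the leverage-score reweighting of [15] to blocks.

**Lemma 2** *Let $A\in\mathbb R^{\tilde m\times n}$, $\zeta>0$ and $\mu=(1+\zeta)\tilde m/n$. There is a block diagonal matrix $Z$ with $0\preceq Z\preceq I$ and $\|Z\|_F^2\ge\zeta n/(1+\zeta)$ such that the orthogonal projection $\Pi$ onto the row space of $AZ$ satisfies $\Pi_{ii}\preceq\mu I_d$ for all $i$.*

*Proof* For $s>0$, maximize
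$$\mu\log\det H-\log\det(sI+AHA^T)$$
over block diagonal $H$ with $0\prec H\preceq I$. The maximum is attained, because the objective tends to $-\infty$ as $H$ becomes singular. Put
$$Z=H^{1/2},\qquad\Pi_s=ZA^T(sI+AZ^2A^T)^{-1}AZ.$$

Let $v$ be a unit vector supported in one block. Along the path $Z(I+hvv^T)Z$, the objective has derivative $\mu-v^T\Pi_sv$ at $h=0$. Small negative $h$ is always admissible, so $(\Pi_s)_{ii}\preceq\mu I$.

If $v$ is also an eigenvector of $H$ with eigenvalue below one, both signs of $h$ are admissible, and $v^T\Pi_sv=\mu$. Since $\operatorname{tr}\Pi_s\le\tilde m$, at most $n/(1+\zeta)$ eigenvalues of $H$ are below one. This gives the bound on $\|Z\|_F$.

Let $s\to0$ along a sequence for which $Z$ converges. For fixed $Z$, the matrix $\Pi_s$ decreases in $s$. The diagonal bound therefore holds for the limiting $Z$ and every $s>0$. Letting $s\to0$ again gives it for $\Pi$. ∎

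### A.3 Proof of Theorem 1

Put $\kappa_0=d^2/\tilde m+\tilde m/n$ and $\zeta=1/\log(1/\kappa_0)$, which tends to zero. Apply Lemma 2 to $A=\Phi\Psi$, and define
$$N=\|\Psi Z\|_F^2,\qquad\lambda=\|AZ\|_F^2/N.$$
These do not depend on the orders. By (3), $\rho\|Z\|_F^2\le N\le\|Z\|_F^2$, so eventually $N\ge\rho\zeta n/2$. Consequently
$$AZ\Pi=AZ,\qquad\|Z\Pi\|_F^2\le\tilde m=o(N),\qquad\kappa_0^{c_0}n=o(N).\tag{18}$$

Each column of $Z$ is block 1-sparse. Hence $\lambda\le1+\delta_{k_1}$ and $\lambda\le1+\theta_{k_1,k_2}/\rho$. In either part we may therefore pass to subsequences and assume that $\lambda$ converges.

We shall use Lemma 1 with $k\asymp\tilde m/d$, so that $\kappa=O(\kappa_0)$ and its error is $o(N)$. To divide $m$ blocks into $g\asymp k$ equal groups, we add dummy blocks on which $Q,X,W$ vanish. Then
$$p_i=1/\lceil m/g\rceil=(1+o(1))\,\mu\,gd/\tilde m.\tag{19}$$

*(i)* Use $k=g=k_1$ and either of the matrices
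$$Q=\delta_{k_1}\Psi^T\Psi\pm(A^TA-\Psi^T\Psi).$$
Definition 1 gives (a), and it gives (b) with bounded $L$. Fix $\beta$ with $\beta^2<\gamma_1$, and take $X=Z$, $W=\beta Z\Pi$. Then $(WW^T)_{ii}\preceq\beta^2\mu(Z^2)_{ii}$, so (19) implies (9) eventually. By (18),
$$\|A(X+W)\|_F^2=(1+\beta)^2\lambda N,\qquad\|\Psi(X+W)\|_F^2=(1+o(1))N.$$
Lemma 1 yields $|\lambda(1+\beta)^2-1|\le\delta_{k_1}+o(1)$. Let $\beta$ approach $\sqrt{\gamma_1}$ and $-\min\{1,\sqrt{\gamma_1}\}$.

*(ii)* Write $\theta=\theta_{k_1,k_2}$. Fix $M,\xi,\xi'$ as in Definition 3, with both constraints on $M$ strict. Choose numbers $\omega_\tau>\|MP_\tau\|^2$, $\tau=1,2,3$, with $\omega_j+\omega_3<\gamma_j$ for $j=1,2$.

Split $\mathbb R^n\otimes\mathbb R^8$ into $3m$ blocks, where block $(i,\tau)$ is the $i$th copy of $\mathbb R^d$ tensored with the range of $P_\tau$. Divide the blocks of type $\tau$ into $g_\tau=\lfloor\omega_\tau\tilde m/d\rfloor$ groups. Eventually $g_j+g_3\le k_j$ for $j=1,2$. Define $Q$ by
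$$v^TQv=\theta(\|x\|_2^2+\|x'\|_2^2)-2\big(\langle Ax,Ax'\rangle-\langle\Psi x,\Psi x'\rangle\big),$$
where $x=(I\otimes\xi^T)v$ and $x'=(I\otimes\xi'^T)v$.

If $v$ is supported on a transversal, then $x$ is block $k_1$-sparse and $x'$ is block $k_2$-sparse. Definition 2 thus gives (a). It also gives (b), with $k=\min\{k_1,k_2\}$ and bounded $L$.

Take $X=Z\otimes I_8$ and $W=Z\Pi\otimes M^T$. Then $XX^T$ is block diagonal. The $(i,\tau)$ diagonal block of $WW^T$ is at most $\mu\|MP_\tau\|^2$ times that of $XX^T$, so (9) follows from (19). Moreover,
$$(A\otimes\xi^T)(X+W)=AZ\otimes((I+M)\xi)^T,$$
and likewise for $\xi'$. In the terms not involving $A$, the contribution of $W$ is $o(N)$ by (18). Lemma 1 now gives
$$\theta\|Z\|_F^2\ge N\big[\lambda\langle(I+M)\xi,(I+M)\xi'\rangle-\langle\xi,\xi'\rangle-o(1)\big].$$
Use $\|Z\|_F^2\le N/\rho$, and let $(M,\xi,\xi')$ approach a maximizer for the limiting $\lambda$. ∎

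### A.4 Proof of Theorem 2

It suffices to consider supports $S_1,S_2$ of sizes exactly $k_1,k_2$. The number of such pairs is at most $\prod_j(em/k_j)^{k_j}=e^{o(\tilde m)}$.

Let $G$ be an $\tilde m\times w$ matrix with independent $N(0,1/\tilde m)$ entries. With probability at least $1-2e^{-\tilde ms^2/2}$, every unit $v$ satisfies $|\|Gv\|_2-1|\le\sqrt{w/\tilde m}+s$ [20, Theorem II.13]. Applying this on the range of each $\Psi_{S_1}$ and taking a union bound proves the assertion about $\delta_{k_1}$.

Under (5), polar decomposition gives $\Psi_{S_1\cup S_2}=V(\sqrt\rho I+o(1))$ uniformly, where $V$ is an isometry. The matrix $G=\lambda^{-1/2}\Phi V$ is Gaussian as above. It therefore suffices to bound
$$\varphi(G)=\|(\lambda G^TG-I)_{S_1S_2}\|.$$
For a large fixed $L$, the set $\{\|G\|\le L\}$ has probability $1-e^{-\Omega(\tilde m)}$, and $\varphi$ is $2\lambda L$-Lipschitz on it. Gaussian concentration [19, Theorem 5.6], applied to a Lipschitz extension, gives
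$$\mathbb P\{\varphi>\mathbb E\varphi+s\}\le e^{-\Omega(\tilde m)}$$
for each fixed $s>0$. This survives the union bound. It remains to show that $\mathbb E\varphi\le\vartheta_\lambda(\gamma_1,\gamma_2)+o(1)$, uniformly in the supports.

We use strong asymptotic freeness in the following form ([16]; see also [17, Theorem 2.10]).

> Take a fixed number of independent real $\nu\times\nu$ matrices with independent $N(0,1/\nu)$ entries, and a fixed $*$-polynomial with matrix coefficients. As $\nu\to\infty$, the norm of the polynomial in these matrices converges in probability to its norm in the circular operators $\ell_j+\ell_j'^{\,*}$. Here the $\ell_j,\ell'_j$ are creation operators on a full Fock space, so they are isometries with mutually orthogonal ranges.

The tail bound above makes the expectations converge as well.

Fix an integer $h$ and put $\nu=\lceil\tilde m/h\rceil$. Classify the columns of $G$ according to $S_1\setminus S_2$, $S_2\setminus S_1$ and $S_1\cap S_2$. Append independent columns so that class $\tau$ has $h_\tau\nu$ columns, with $h_\tau$ as small as possible. This cannot decrease $\varphi$.

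Next append fewer than $h$ independent rows to reach $h\nu$ rows. Averaging over the new rows changes $\lambda G^TG$ by $O(h/\tilde m)I$. By Jensen's inequality, this step decreases $\mathbb E\varphi$ by at most $o(1)$.

Only finitely many triples $(h_1,h_2,h_3)$ occur, and eventually $(h_j+h_3)/h\le\gamma_j+3/h$. For each triple, the enlarged $G$ converges strongly to $a+b$, where
$$a=h^{-1/2}(\ell_{\alpha\beta}),\qquad b=h^{-1/2}(\ell_{\alpha\beta}'^{\,*})$$
are arrays of size $h\times(h_1+h_2+h_3)$. Orthogonality of the ranges gives $a^*a=I$. It also gives $b_\tau b_\tau^*=(h_\tau/h)I$, where $b_\tau$ is the restriction of $b$ to class $\tau$.

Regard the Hilbert spaces as real. Let $x,x'$ be unit vectors supported in classes $\{1,3\}$ and $\{2,3\}$, respectively. Their components in the three classes span subspaces $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of dimensions at most $1,1,2$. Let $\mathcal D$ be their sum.

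Embed $a\mathcal D+b\mathcal D$ isometrically in $\mathbb R^8$ so that $a\mathcal D_\tau$ lies in the range of $P_\tau$. Define $M(av)=bv$ for $v\in\mathcal D$, and $M=0$ on $(a\mathcal D)^\perp$. Then $\|MP_\tau\|^2\le h_\tau/h$. With $\xi=ax$ and $\xi'=ax'$, Definition 3 gives
$$\lambda\langle(a+b)x,(a+b)x'\rangle-\langle x,x'\rangle\le\vartheta_\lambda(\gamma_1+3/h,\gamma_2+3/h).$$
This bounds the limiting norm. Let $h\to\infty$. ∎

### A.5 Proof of Theorem 3

We first show that
$$\vartheta_\lambda(\gamma_1,\gamma_2)\ge\lambda\Theta(\gamma_1,\gamma_2),\quad\text{with equality at }\lambda=\frac1{1+u},\tag{20}$$
where $u$ is the minimizer in the definition of $\Theta$. Differentiation gives
$$\gamma_1\gamma_2=(1+\gamma_1+\gamma_2)u^2+2u^3.\tag{21}$$
Thus $u^2<\gamma_j$, and the numbers $a_j=\sqrt{\gamma_j-u^2}$ satisfy $a_1a_2=u(1+u)$. It follows that $\gamma_j+u=a_j(a_1+a_2)$ and $\Theta=(1+u)(a_1+a_2)$. The choice
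$$\xi=e_1,\quad\xi'=e_2,\quad Me_1=ue_1+a_1e_2,\quad Me_2=a_2e_1+ue_2,\quad MP_3=0$$
is feasible and has value $\lambda\Theta$.

Conversely, for any feasible point put $w=M\xi$ and $w'=M\xi'$. Then $\|w\|_2^2\le\gamma_1$ and $\|w'\|_2^2\le\gamma_2$. By Cauchy–Schwarz,
$$\begin{aligned}\langle\xi+w,\xi'+w'\rangle-(1+u)\langle\xi,\xi'\rangle&=\Big\langle\sqrt u\,\xi,\frac{w'}{\sqrt u}-\sqrt u\,\xi'\Big\rangle+\langle w,\xi'+w'\rangle\\&\le\sqrt{u+\gamma_1}\,\sqrt{\frac{(1+u)(u+\gamma_2)}u}=\Theta.\end{aligned}$$
This proves (20).

Let $F(\gamma)$ be the minimum in (7). It is attained, and taking $\lambda=1$ shows that $F(\gamma)\to0$ as $\gamma\to0$. By (20) and $\vartheta_0=1$, we have $\vartheta_\lambda>0$ for all $\lambda$.

Suppose that $F(\gamma)\le1$. A minimizer then has $\Delta_\lambda(\gamma)<1$, which forces $\lambda>0$ and $\gamma<1$. For this $\lambda$, the function $\Delta_\lambda$ is strictly increasing on $(0,1)$, so $F(\gamma')<1$ for all $\gamma'<\gamma$. We conclude that $0<\gamma^*\le1$, that $F<1$ below $\gamma^*$, and that $F>1$ above $\gamma^*$.

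For fixed $\gamma$ and $\tilde m=\lfloor k_1d/\gamma\rfloor$, condition (6) implies (4) and $\log(n/\tilde m)=o(d)$. If $\gamma<\gamma^*$, Theorem 2 eventually supplies a matrix with $\tilde m$ rows that satisfies (2).

If $\gamma>\gamma^*$, suppose that along a subsequence some matrices with at most $\tilde m$ rows satisfy (2). Add zero rows and apply Theorem 1. This gives $1\ge F(\gamma)-o(1)$, a contradiction. The formula for the least number of rows follows.

Finally, the left side of (8) increases continuously from zero, while the right side decreases from one to zero. So $\gamma_0$ is well defined. For $\gamma<1$, (20) gives
$$\Delta_\lambda(\gamma)+t\rho\,\vartheta_\lambda(\gamma,r\gamma)\ge1+\lambda\big[t\rho\,\Theta(\gamma,r\gamma)-(1-\sqrt\gamma)^2\big].\tag{22}$$
Hence $\gamma^*\le\gamma_0$.

If $\gamma\le(r-1)/(r+3)$, then (21) with $(\gamma_1,\gamma_2)=(\gamma,r\gamma)$ shows that $u\ge\gamma$. At $\lambda=1/(1+u)\le1/(1+\gamma)$ we have $\Delta_\lambda(\gamma)=1-\lambda(1-\sqrt\gamma)^2$, so (22) is an equality. When $\gamma_0\le(r-1)/(r+3)$, this gives $F(\gamma)<1$ for every $\gamma<\gamma_0$. Therefore $\gamma^*=\gamma_0$. ∎

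## Abbreviations

Ψ-RIC: Ψ-restricted isometry constant; Ψ-ROC: Ψ-restricted orthogonality constant
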